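\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Multi-Fidelity Bayesian Optimization\\ with a Horizon-Free No-Harm Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheap but unreliable information sources can make multi-fidelity Bayesian
optimization (MFBO) worse than single-fidelity optimization. The robust method of
\citet{mikkola} guards against this by giving up a single-fidelity query only when
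its posterior standard deviation is at most a threshold $c_1$. After $T$ rounds in
dimension $d$, their ``no harm'' theorem bounds the excess regret by a multiple of
$c_1T\hat M_Td^{T+1}$, where $\hat M_T$ is a product of sensitivities of the
acquisition function. We remove the dependence on $T$. Our method keeps the same
variance test and budget, changes the values reported to the single-fidelity
policy, and spends a fraction $p$ of the skipped queries on corrections. At any
fixed positive noise level, its regret is dominated in distribution by the
single-fidelity regret plus $\tilde O(c_1d/\sqrt p)$, up to an arbitrarily small
failure probability. This holds for every horizon and every acquisition function.
For small $p$, a lower bound for all algorithms matches the rate up to logarithmic
factors. For two runs on the same realization of the objective, we reduce the
dependence on $T$ from exponential to $\sqrt T$ and show that the horizon-free
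rate is impossible.
\end{abstract}

\section{INTRODUCTION}

Bayesian optimization (BO) searches for the maximum of an expensive function with
the help of a Gaussian process (GP) model. Often there are also cheap auxiliary
information sources (ISs), such as coarse simulators or expert opinions.
Multi-fidelity BO (MFBO) divides the budget among the sources. When the auxiliary
sources are poor, it can finish behind single-fidelity BO (SFBO), which ignores them.

\citet{mikkola} proposed a remedy called rMFBO. It runs an SFBO policy alongside the
MFBO method. If the joint model already predicts the next SFBO evaluation to
standard deviation $c_1$, that evaluation may be replaced by its prediction, and the
round is given to the MFBO method. Their main theorem bounds the resulting excess
regret, but the bound is exponential in the number of rounds. They ask for a bound
that remains useful in later rounds.

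We answer this question with three results.
\begin{enumerate}
\item[(i)] We introduce tMFBO (twin MFBO), whose excess regret is
$\tilde O(c_1d/\sqrt p)$ at every horizon (Theorem~\ref{thm:main}). Here $p$ is the
share of the skipped queries spent on corrections. The savings on auxiliary queries
pay for this share. The SFBO policy is arbitrary and may be discontinuous or randomized.
\item[(ii)] For the original algorithm, adding noise to the predictions already gives
a guarantee on the same objective as soon as $c_1\sqrt T$ is small compared with the
noise level (Theorem~\ref{thm:same}).
\item[(iii)] The rate in (i) is optimal in $c_1$, $d$ and small $p$ up to logarithms,
and the order $\sqrt T$ in (ii) cannot be improved without corrections
(Theorem~\ref{thm:lower}).
\end{enumerate}

The earlier proof keeps two trajectories close to each other, and its errors multiply
from round to round. We instead construct a second draw $g$ from the prior, the
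\emph{twin}, on which the SFBO policy is executed exactly. We then keep $g$ uniformly
close to the true objective. Result (i) therefore compares the distributions of the two
regrets. Proposition~\ref{prop:same} shows that this form of comparison is necessary.

\section{PRELIMINARIES}

\subsection*{Multi-output Gaussian process regression}

Let $f$ be a centered GP on $\X\times\{1,\dots,m\}$ with kernel $\kappa$. A \emph{site}
is a pair $z=(x,\ell)$. Source $m$ is the primary IS, and we identify $x$ with the site
$(x,m)$. A query at $z$ returns $f(z)$ plus independent $\mathcal N(0,\sigma^2)$ noise.

Lists of sites may contain repetitions, and $A+B$ denotes concatenation. For a fixed
list $A$, let $Y_A$ be the vector of noisy evaluations, with separate noise for each
entry. The posterior mean and covariance given $Y_A=y$ are
\begin{align*}
\mu_A(z;y)&=\kappa(z,A)\big(\kappa(A,A)+\sigma^2I\big)^{-1}y,\\
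\kappa_A(z,z')&=\kappa(z,z')-\kappa(z,A)\big(\kappa(A,A)+\sigma^2I\big)^{-1}\kappa(A,z').
\end{align*}
We write $v_A(z)=\kappa_A(z,z)$ and $M_A=\mu_A(\cdot\,;Y_A)$. The increment
$M_{A+B}(z)-M_A(z)$ is independent of $Y_A$ and has variance $v_A(z)-v_{A+B}(z)$.

\subsection*{Problem setup}

A query of source $\ell$ costs $\lambda_\ell>0$, with $\lambda_\ell<\lambda_m$ for
$\ell<m$. The budget is $\Lambda$, and $T=\lfloor\Lambda/\lambda_m\rfloor\ge1$. Let
$f^*=\max_{x\in\X}f(x)$.

\begin{definition}[Regret]
An algorithm that spends at most $\Lambda$ and chooses $x$ has regret
$R_f(\Lambda,x)=f^*-f(x)$. Its \emph{simple choice} is the point with the largest value
of $f$ among its primary queries.
\end{definition}

\subsection*{Robust Bayesian optimization}

An \emph{SFBO policy} $\pi$ is any measurable rule that selects $x_t$ from a random
seed and the values reported to it in earlier rounds. SFBO runs $\pi$ for $T$ rounds on
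noisy primary evaluations. We denote its simple choice by $x^{\rm SF}$.

In round $t$ of rMFBO, $\pi$ proposes $x_t$ and an MFBO method proposes a site $z_t$.
Let $A$ list the queries actually made so far. The round is \emph{accepted} if
\begin{equation}\label{eq:gate}
v_A(x_t)\le c_1^2
\end{equation}
and $z_t$ passes a relevance test. In that case $z_t$ is queried, and $\pi$ receives the
updated posterior mean at $x_t$ as a \emph{pseudo-observation}. Otherwise $x_t$ is
queried. Rounds continue while at least $2\lambda_m$ of the budget remains. A last
primary query maximizes the posterior mean over the points satisfying \eqref{eq:gate}.
Throughout, the proposals $z_t$ and the relevance test may be arbitrary measurable
functions of the past.

Theorem 1 of \citet{mikkola} takes $c_1=\varepsilon/\sqrt{-2\log(1-q)}$ and states that
\begin{equation}\label{eq:old}
R_f(\Lambda+\lambda_m,x^{\rm rMF})\le R_f(\Lambda,x^{\rm SF})
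+\varepsilon\max\{T\hat M_Td^{T+1},2\}
\end{equation}
with probability at least $q(1-dae^{-1/b^2})$. Here $a,b$ are as in
Assumption~\ref{as:lip} below. The factor $\hat M_T$ is the largest product of distinct
per-round sensitivities, each being the norm of the derivative of the next query with
respect to the data. The acquisition function must be $C^2$ with a definite Hessian at
its maximizer. With noise, a further condition and a further probability factor appear.

\section{RELATED WORK}

Regret bounds for particular MFBO algorithms are given by \citet{kandasamy},
\citet{song}, \citet{fan} and \citet{lu}. \citet{zhang} and \citet{hossen} address
misspecified models, which we do not consider. The latter carry the robustness question
to several objectives, and bound the regret by a sum of maximal posterior standard
deviations and misspecification terms. We know of no earlier improvement of
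\eqref{eq:old} as a comparison with a given SFBO policy. Reserving a fixed share of the
budget for MFBO does not give one, since it only compares with SFBO on a smaller budget.

Posterior means serve as pseudo-observations in the kriging believer of
\citet{ginsbourger}. Closest to our construction is the randomized kriging believer of
\citet{sugiura}, which imputes pending observations from the predictive distribution so
that the completed data have the correct law. We borrow this imputation. In their
setting the missing values eventually arrive and the imputed history is redrawn in each
round. Here the values never arrive, and $\pi$ must see one consistent history.

Several other tools are adapted from earlier work. Moving a residual from one Gaussian
posterior to another is Matheron's rule \citep[see][]{wilson}. Our potential is the
conditional information of unobserved queries, as used by \citet{desautels}. We use
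multiplicative weights \citep{arora}, and round them by a barrier argument in the spirit
of \citet{batson}, \citet{cohen} and \citet{allenzhu}. The discretization follows
\citet{srinivas}. The lower bound uses a branching random walk, whose search complexity
under a different query model was studied by \citet{pemantle}.

\section{PITFALLS OF TRAJECTORY COMPARISONS}

Two examples show what an improvement of \eqref{eq:old} has to change. First, the
exponential factor is a property of rMFBO itself.

\begin{proposition}\label{prop:exp}
Let $\sigma=0$, $T\ge3$ and $2^{2-T}\le c_1\le1/2$. There is a one-dimensional problem
with a smooth kernel and a smooth, strongly concave primary acquisition function, whose
sensitivities are at most $9$, on which
\[
R_f(\Lambda+\lambda_m,x^{\rm rMF})\ge R_f(\Lambda,x^{\rm SF})+1/2
\]
with probability at least $0.3$.
\end{proposition}

Second, even with noise, no algorithm can skip most of the queries that satisfy
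\eqref{eq:gate} and still match SFBO on the same realization of $f$ at all horizons.

\begin{proposition}\label{prop:same}
There is an absolute integer constant $C\ge2$ with the following property. Let
$0<c_1\le\min\{1,\sigma/32\}$, $n=\lceil\sigma^2/c_1^2\rceil$ and $T=(C+1)n$. There are a
GP on $16n+1$ points and a policy whose first $Cn$ queries always satisfy
\eqref{eq:gate}, such that every algorithm with at most $2n$ primary queries has simple
regret at least
\[
R_f(\Lambda,x^{\rm SF})+\frac1{2+\sqrt{2\log n}}
\]
with probability at least $1/400$, under every coupling in which the two runs share $f$.
\end{proposition}

Both are proved in Supplementary~\ref{app:pitfalls}. The loss in
Proposition~\ref{prop:same} decays only logarithmically as $c_1\to0$. For a horizon-free
bound that is nearly linear in $c_1$, we must therefore modify the algorithm and let the
two runs use different draws from the prior.

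\section{TWIN MFBO ALGORITHM}

The algorithm keeps a list $A$ of actual queries, with observations $y_A$, and a list $P$
of skipped SFBO queries. It also keeps \emph{twin values} $\tilde y_{A+P}$. The policy
$\pi$ sees only the twin values of its own proposals. Each round appends a batch $B$ to
$A$ and a list $E$ to $P$, where $E=(x_t)$ if the round is accepted and $E$ is empty
otherwise.

Fix $0<c_1\le\sigma$, $p\in(0,1)$ and a grid $G\subset\X$ of $K$ points. Put
\begin{equation}\label{eq:const}
\iota=c_1^2/\sigma^2,\qquad s^2=3+\sigma^2,\qquad \tau^2=8s^2\iota/p .
\end{equation}

\paragraph{Acceptance.}
We keep \eqref{eq:gate} and the relevance test. We add a \emph{cost test}: the accepted
proposals, including the current one, must have average cost at most $(1-p)\lambda_m$.
If $p\le1-\max_{\ell<m}\lambda_\ell/\lambda_m$, this test never rejects an auxiliary
proposal. For example, $p=0.8$ is allowed when auxiliary queries cost $0.2\lambda_m$.

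\paragraph{Twin values.}
After observing $y_B$, draw $\hat y_{P+E}$ afresh from the law of $Y_{P+E}$ given
$Y_{A+B}=y_{A+B}$. Then set
\begin{equation}\label{eq:twin}
\tilde y_{B+E}=\mu_{A+P}(B+E;\tilde y_{A+P})
+\Big[(y_B,\hat y_E)-\mu_{A+P}\big(B+E;(y_A,\hat y_P)\big)\Big].
\end{equation}
Earlier twin values are never changed.

\paragraph{Corrections.}
Two quantities measure how far the twin can drift. The first is the variance gap
$\Delta_{A,P}(x)=v_A(x)-v_{A+P}(x)$. The second is the drift variance of the round,
\begin{equation}\label{eq:q}
q(x)=\Var\zeta(x),\qquad \zeta=(M_{A+B}-M_A)-(M_{A+P+B+E}-M_{A+P}),
\end{equation}
computed with the four lists held fixed. Both depend only on the kernel, the noise level
and the lists.

A \emph{gap correction} is a primary query at a grid point whose variance gap exceeds
$\tau^2$. Gap corrections limit the drift in one round. To stop it from accumulating,
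each grid point carries a weight $w(x)$ that grows exponentially with its past drift
variance, and the subroutine \textsc{Cover} turns the weights into primary queries.

Choose $\phi_x\in\mathbb R^K$ with $\phi_x^\top\phi_{x'}=\kappa(x,x')$ on $G$. Between
calls, \textsc{Cover} stores counts $N(x)$ and levels $u(x)$, all initially zero, and the
matrix
\[
\Omega=3I+\sum_{x\in G}\big(N(x)-u(x)\big)\phi_x\phi_x^\top .
\]
On input $w$, it repeats the following two steps as long as some $x$ has $u(x)<w(x)$.
\begin{enumerate}
\item If $\phi_x^\top\Omega^{-1}\phi_x>1$, output $x$ and increase $N(x)$ by one.
\item Increase $u(x)$ by $\min\{1/2,\,w(x)-u(x)\}$.
\end{enumerate}
Algorithm~\ref{alg} collects these steps. Its last line uses the cells of the grid,
defined in the next section.

\begin{algorithm}[ht]
\caption{Twin MFBO}\label{alg}
\begin{algorithmic}[1]
\STATE $A,P\gets\emptyset$, and $w(x)\gets p/(32K)$ for $x\in G$
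\FOR{$t=1,2,\dots$}
\STATE Obtain $x_t$ from $\pi$ and $z_t$ from the MFBO method
\IF{\eqref{eq:gate}, the relevance test and the cost test hold}
\STATE $B\gets(z_t)$, $E\gets(x_t)$
\ELSE
\STATE $B\gets(x_t)$, $E\gets\emptyset$
\ENDIF
\STATE Append the outputs of \textsc{Cover}$(w)$ to $B$
\STATE While some $x\in G$ has $\Delta_{A+B,P+E}(x)>\tau^2$, append $x$ to $B$
\STATE If $A+B$ costs more than $\Lambda$, leave the loop
\STATE Query $B$, compute \eqref{eq:twin}, and report the twin value of the proposal $x_t$ to $\pi$
\STATE $w(x)\gets w(x)\big(1+q(x)/(4\tau^2)\big)$ for $x\in G$
\STATE $A\gets A+B$, $P\gets P+E$
\ENDFOR
\STATE If $P\ne\emptyset$, keep the first point of $P$ in each cell, and query the one that
maximizes $\mu_A(\cdot\,;y_A)$
\end{algorithmic}
\end{algorithm}

\section{THEORETICAL RESULTS}

We use the model assumptions of \citet{mikkola}, with normalized variance and positive
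noise. Their assumptions on the acquisition function are not needed.

\begin{assumption}\label{as:gp}
$\X$ is compact, and $f$ is a centered GP with continuous paths and known kernel.
Moreover $\kappa(x,x)\le1$ on the primary IS, and $\sigma>0$.
\end{assumption}

\begin{assumption}\label{as:lip}
Either $\X$ is finite, or $\X\subset[0,r]^d$ is convex and there are $a\ge1$, $b>0$ with
\[
\PP\Big(\sup_{x\in\X}|\partial_jf(x)|>L\Big)\le ae^{-(L/b)^2}
\qquad\text{for all }L>0\text{ and }j\le d.
\]
\end{assumption}

Fix $\delta\in(0,1/4)$. If $\X$ is finite, let $G=\X$, with singletons as cells.
Otherwise let $L=b\sqrt{\log(da/\delta)}$ and divide $[0,r]^d$ into
$\lceil rdL/c_1\rceil^d$ equal cubes. The cells are their nonempty intersections with
$\X$, and $G$ contains one point of each. In both cases, with probability at least
$1-\delta$,
\begin{equation}\label{eq:osc}
|f(x)-f(x')|\le c_1\quad\text{whenever $x$ and $x'$ lie in the same cell.}
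\end{equation}
Define
\begin{equation}\label{eq:beta}
\beta=8c_1\sqrt{\frac{1+3/\sigma^2}{p}\,
\log_2\!\Big(\frac{64K\sigma^2}{c_1^2}\Big)\log\!\Big(\frac{2K}{\delta}\Big)} .
\end{equation}
This number does not depend on $\Lambda$, $T$, $\pi$ or the MFBO method. Let $T'$ be the
number of rounds that Algorithm~\ref{alg} completes.

\begin{proposition}\label{prop:twin}
Under Assumption~\ref{as:gp}, the following hold.
\begin{enumerate}
\item[(i)] After any round, the number of corrections (gap corrections and outputs of
\textsc{Cover}) is at most $p$ times the number of accepted rounds. Consequently $T'\ge T$.
\item[(ii)] On an extension of the probability space there is a process $g$, with the law
of $f$, such that the value reported to $\pi$ in round $t$ is $g(x_t)+\xi_t$. The $\xi_t$
are i.i.d.\ $\mathcal N(0,\sigma^2)$, and $g$, $(\xi_t)$ and the seed of $\pi$ are independent.
\item[(iii)] $\PP\big(\max_{x\in G}|f(x)-g(x)|>\beta\big)\le\delta$.
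\end{enumerate}
\end{proposition}

\begin{proof}
See Supplementary~\ref{app:lemmas} and~\ref{app:twin}.
\end{proof}

By (i) and (ii), $x_1,\dots,x_T$ is a run of SFBO with budget $\Lambda$ on the objective $g$.

\begin{corollary}\label{cor}
Under Assumptions~\ref{as:gp} and~\ref{as:lip}, with probability at least $1-3\delta$,
\eqref{eq:osc} holds and
\[
\big|(f^*-f(x))-(g^*-g(x))\big|\le2\beta+4c_1\qquad\text{for all }x\in\X .
\]
\end{corollary}

\begin{proof}
Since $g$ has the law of $f$, it too satisfies \eqref{eq:osc} with probability at least
$1-\delta$. On these two events and the event $\max_G|f-g|\le\beta$, we have
$\sup_\X|f-g|\le\beta+2c_1$.
\end{proof}

The corollary covers the instantaneous regrets of all rounds at once. It also covers any
recommendation that $\pi$ computes from its data, such as the maximizer of its posterior
mean. For the simple choice we obtain the main result.

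\begin{theorem}[No harm at any horizon]\label{thm:main}
Let Assumptions~\ref{as:gp} and~\ref{as:lip} hold, and let $0<c_1\le\sigma$ and
$p\in(0,1)$. For every budget, SFBO policy, MFBO method and relevance test, the simple
choice $x^{\rm tMF}$ of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
R_f(\Lambda+\lambda_m,x^{\rm tMF})\ \le\ g^*-\max_{t\le T'}g(x_t)+4\beta
\ \le\ R_g(\Lambda,x^{\rm SF})+4\beta
\end{equation}
with probability at least $1-4\delta$. In particular, for every $\rho\ge0$,
\[
\PP\big(R_f(\Lambda+\lambda_m,x^{\rm tMF})>\rho+4\beta\big)
\le\PP\big(R_f(\Lambda,x^{\rm SF})>\rho\big)+4\delta ,
\]
where the right side refers to an ordinary run of SFBO on $f$.
\end{theorem}

\begin{proof}
See Supplementary~\ref{app:main}.
\end{proof}

For fixed $\sigma,a,b,r$, the excess regret is
\[
4\beta=O\Big(\frac{c_1d}{\sqrt p}\,\log\Big(2+\frac{d}{c_1\delta}\Big)\Big),
\]
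in place of $\varepsilon T\hat M_Td^{T+1}$. The success probability can also be taken
arbitrarily close to one, whereas in \eqref{eq:old} it is capped by $1-dae^{-1/b^2}$.
Every high-probability Bayesian bound on the simple regret of $\pi$ thus transfers to tMFBO.

The first inequality in \eqref{eq:main} also quantifies a benefit. An accepted query of
source $\ell$ advances $\pi$ by one round at an amortized cost of at most
$\lambda_\ell+p\lambda_m$. When many rounds are accepted, tMFBO therefore competes with an
SFBO run longer than the budget would allow.

For a comparison on the same objective, a small change to rMFBO suffices.

\begin{theorem}[No harm on the same objective]\label{thm:same}
Let Assumption~\ref{as:gp} hold. Run rMFBO with budget $\Lambda+\lambda_m$, adding
independent $\mathcal N(0,\sigma^2)$ noise to each pseudo-observation. For every policy
$\pi$, this run can be coupled with SFBO on the same $f$ so that
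\[
R_f(\Lambda+\lambda_m,x^{\rm rMF})\le R_f(\Lambda,x^{\rm SF})
+2c_1\sqrt{2\log\big((T+1)/\delta\big)}
\]
with probability at least $1-\delta-c_1\sqrt T/(2\sigma)$.
\end{theorem}

\begin{proof}
See Supplementary~\ref{app:same}.
\end{proof}

One lower bound addresses both theorems.

\begin{theorem}[Unavoidable harm]\label{thm:lower}
There are absolute constants $D\ge2$ and $k_0$ with the following property. Let $N\ge1$ and
\[
k=\Big\lfloor\frac{d-2}{\log_2D}\Big\rfloor\ge k_0,\qquad
\nu=\min\Big\{\sigma\sqrt{\frac kN},\ \frac\sigma{\sqrt2},\ \frac1{\sqrt k}\Big\}.
\]
Let $0<c_1\le\nu$ and $T=kD\lceil\sigma^2/c_1^2\rceil+1$. There are a GP on $[0,1]^d$ with a
smooth kernel, satisfying Assumptions~\ref{as:gp} and~\ref{as:lip} with $a=2$ and
$b=O(\sqrt d)$, and a policy $\pi$ such that:
\begin{enumerate}
\item[(i)] every query of $\pi$ except the $T$th satisfies \eqref{eq:gate}, whatever values
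are reported to it;
\item[(ii)] under every coupling, on the same or on different draws from the prior, the
regret of any algorithm with at most $N$ primary queries exceeds that of SFBO by at least
$k\nu$. This holds with probability at least $1-5e^{-k/2}$ for a choice computed from the
data, and at least $1-(N+4)e^{-k/2}$ for the simple choice.
\end{enumerate}
\end{theorem}

\begin{proof}
See Supplementary~\ref{app:lower}.
\end{proof}

Suppose auxiliary queries cost $(1-p)\lambda_m$. An algorithm with budget $(T+1)\lambda_m$
that accepts $T-1$ of them makes at most $N=\lfloor p(T-1)\rfloor+2$ primary queries. If
$p\le1/(4D)$ and $c_1^2\le p\min\{\sigma^2,1/k\}$, then $N\le4pkD\sigma^2/c_1^2$, and so
$\nu\ge c_1/(2\sqrt{pD})\ge c_1$. The excess regret is then
\[
k\nu=\Omega\big(c_1d/\sqrt p\big).
\]
For fixed $\sigma$, this matches Corollary~\ref{cor} up to logarithms. It matches
Theorem~\ref{thm:main} as well once $d$ exceeds a constant multiple of $\log(\sigma/c_1)$.

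Next, take any variant of rMFBO that makes no corrections and accepts an auxiliary
proposal whenever \eqref{eq:gate} holds. On this problem it makes at most two primary
queries, whatever its pseudo-observations are. Its excess regret is at least
$\min\{k\sigma/\sqrt2,\sqrt k\}$ at a horizon with $c_1\sqrt T=O(\sigma\sqrt d)$. So
corrections are necessary in Theorem~\ref{thm:main}, and the order $\sqrt T$ in
Theorem~\ref{thm:same} is optimal.

\section{CONCLUSIONS}

The variance test of rMFBO supports a no-harm guarantee that does not deteriorate with
the horizon, provided that the reported values are consistent with a twin objective and a
share of the savings is spent on corrections. The guarantee holds for all SFBO policies,
and its nearly linear dependence on the dimension cannot be improved.

Some limitations remain. As in \citet{mikkola}, the joint kernel is known, so a source may
be useless but not misspecified. Our upper bounds need positive noise, and we do not claim
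that their dependence on $\sigma$ is optimal. The constants are not tuned, and we report no
experiments. Finally, Algorithm~\ref{alg} economizes on queries but computes on a grid whose
size is exponential in $d$. An efficient implementation in high dimension is open.

\clearpage
\appendix
\begin{center}\Large Supplementary Material\end{center}

\section{Proofs}

\subsection{Three lemmas}\label{app:lemmas}

In this subsection all lists are fixed. Define the potential
\[
\Psi(A,P)=\log\det\big(I+\sigma^{-2}\kappa_A(P,P)\big)\ge0 .
\]
For a batch $B$, put
\[
S=\kappa_A(B,B)+\sigma^2I,\qquad S'=\kappa_{A+P}(B,B)+\sigma^2I\preceq S,\qquad
\psi=\log\frac{\det S}{\det S'} .
\]

\begin{lemma}[Potential]\label{lem:pot}
We have $\Psi(A,P)-\Psi(A+B,P)=\psi\ge0$. If $B=(x)$ is a single primary site, then
$\psi\ge\Delta_{A,P}(x)/s^2$. Moreover, $\Psi(A,P+(x))-\Psi(A,P)\le v_A(x)/\sigma^2$.
\end{lemma}

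\begin{proof}
Let $\mathcal L(A)=\log\det(I+\sigma^{-2}\kappa(A,A))$. The Schur complement formula gives
$\Psi(A,P)=\mathcal L(A+P)-\mathcal L(A)$. Hence
$\Psi(A,P)-\Psi(A+B,P)=\Psi(A,B)-\Psi(A+P,B)=\psi$. For $B=(x)$,
\[
\psi\ge1-S'/S=\frac{\Delta_{A,P}(x)}{\sigma^2+v_A(x)}\ge\frac{\Delta_{A,P}(x)}{s^2}.
\]
The last difference in the lemma equals $\log(1+v_{A+P}(x)/\sigma^2)\le v_A(x)/\sigma^2$.
\end{proof}

For weights $w\ge0$ on $G$, write
\[
\|w\|_A=\big\|\operatorname{diag}(w)^{1/2}\kappa_A(G,G)\operatorname{diag}(w)^{1/2}\big\|_{\rm op}.
\]
This equals the norm of $\kappa_A(G,G)^{1/2}\operatorname{diag}(w)\kappa_A(G,G)^{1/2}$, so it
is monotone and homogeneous in $w$. It is at least $w(x)v_A(x)$ for each $x\in G$.

\begin{lemma}[Drift in one round]\label{lem:drift}
Suppose $E$ is empty or is a single site at which $v_A\le c_1^2$. Then $q$ in
\eqref{eq:q} satisfies
\begin{align}
\sqrt q&\le\sqrt{\Delta_{A,P}}+\sqrt{\Delta_{A+B,P+E}},\label{eq:d1}\\
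q&\le2(v_A-v_{A+B})+2(v_{A+P}-v_{A+P+B+E}),\label{eq:d2}\\
\sum_{x\in G}w(x)q(x)&\le\|w\|_A\,\big(2\psi+\iota|E|\big).\label{eq:d3}
\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:d2} follows from $(\alpha-\alpha')^2\le2\alpha^2+2\alpha'^2$. For
\eqref{eq:d1}, apply the triangle inequality in $L^2$ to
\[
\zeta=(M_{A+P}-M_A)-(M_{A+B+P+E}-M_{A+B}).
\]

For \eqref{eq:d3}, condition on $Y_A$, which is independent of $\zeta$. On the finitely many
sites involved, write $f(z)-M_A(z)=\varphi_z^\top\theta$ with $\theta$ standard Gaussian.
Then $\zeta(x)=\varphi_x^\top(V_1-V_2)$, where
\[
V_1=\E[\theta\mid Y_B]-\big(\E[\theta\mid Y_{P+B}]-\E[\theta\mid Y_P]\big),\qquad
V_2=\E[\theta\mid Y_{P+B+E}]-\E[\theta\mid Y_{P+B}].
\]
These two vectors are uncorrelated, and
$\|\sum_xw(x)\varphi_x\varphi_x^\top\|_{\rm op}=\|w\|_A$. It therefore suffices to prove
$\E|V_1|^2\le2\psi$ and $\E|V_2|^2\le\iota|E|$.

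If $E=(z)$, let $\Sigma=\operatorname{Cov}(\theta\mid Y_{P+B})\preceq I$. Then
\[
\E|V_2|^2=\frac{|\Sigma\varphi_z|^2}{\sigma^2+\varphi_z^\top\Sigma\varphi_z}
\le\frac{v_A(z)}{\sigma^2}\le\iota .
\]

For $V_1$, let $\Phi$ have rows $\varphi_z^\top$, $z\in B$, and let
$\Gamma=\operatorname{Cov}(\theta\mid Y_P)$, so that $0\preceq\Gamma\preceq I$. The innovations
$e=Y_B-M_A(B)$ and $e'=Y_B-M_{A+P}(B)$ have covariances
\[
S=\Phi\Phi^\top+\sigma^2I,\qquad S'=\Phi\Gamma\Phi^\top+\sigma^2I .
\]
Since $e-e'$ is a function of $Y_{A+P}$, we have $\operatorname{Cov}(e,e')=S'$. Also
$V_1=\Phi^\top S^{-1}e-\Gamma\Phi^\top S'^{-1}e'$. Put $J=\Phi^\top S^{-1}\Phi$ and
$J'=\Phi^\top S'^{-1}\Phi\succeq J$. Using $(I-\Gamma)^2\preceq I-\Gamma$ and
$\Gamma^2\preceq\Gamma$,
\begin{align*}
\E|V_1|^2&=\tr J-2\tr(J\Gamma)+\tr(J'\Gamma^2)\\
&=\tr\big(J(I-\Gamma)^2\big)+\tr\big((J'-J)\Gamma^2\big)\\
&\le\tr\big(J(I-\Gamma)\big)+\tr\big((J'-J)\Gamma\big)\\
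&=\tr\big(S^{-1}(S-S')\big)+\tr\big((S'^{-1}-S^{-1})(S'-\sigma^2I)\big)\\
&\le2\tr(I-S^{-1}S')\le2\psi .
\end{align*}
The last step applies $1-\alpha\le-\log\alpha$ to the eigenvalues of $S^{-1}S'$.
\end{proof}

\begin{lemma}[Covering]\label{lem:cover}
Call \textsc{Cover} on a nondecreasing sequence of weights ending in $w$. The total number
of outputs is at most $4\sum_xw(x)$. If $A$ contains all the outputs, with multiplicity,
then $\|w\|_A\le s^2$.
\end{lemma}

\begin{proof}
Let $\alpha=\phi_x^\top\Omega^{-1}\phi_x$. An output multiplies $\det\Omega$ by $1+\alpha>2$
and replaces $\alpha$ by $\alpha/(1+\alpha)$. So $\alpha\le1$ whenever the second step is
taken. Raising $u(x)$ by $h\le1/2$ then keeps $\Omega$ positive definite and multiplies its
determinant by $1-h\alpha\ge1-h\ge4^{-h}$.

At the end $u=w$. With $\bar N=\sum_xN(x)$ and $|\phi_x|\le1$, we get
\[
\bar N\log2-\log4\sum_xw(x)\le\log\det(\Omega/3)\le\tr(\Omega/3-I)\le\bar N/3 .
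\]
The first claim follows because $\log4/(\log2-1/3)<4$.

Let $\Xi=I+\sigma^{-2}\sum_xN(x)\phi_x\phi_x^\top$. Since $\Omega\succ0$,
\[
\sum_xw(x)\phi_x\phi_x^\top\preceq3I+\sum_xN(x)\phi_x\phi_x^\top\preceq s^2\,\Xi .
\]
The posterior covariance on $G$ given only the outputs is $(\phi_x^\top\Xi^{-1}\phi_{x'})_{x,x'}$.
It dominates $\kappa_A(G,G)$, which gives the second claim.
\end{proof}

\subsection{Proposition~\ref{prop:twin}}\label{app:twin}

For the analysis, ignore the budget check and let the loop run for
$H=\lfloor\Lambda/\min_\ell\lambda_\ell\rfloor+1>T'$ rounds. A subscript $t$ denotes the value
of a variable at the end of round $t$, and $n_t=|P_t|$ counts the accepted rounds.

\paragraph{Step 1: counting corrections.}
In round $t$, append $E_t$ to $P$ first, and then the entries of $B_t$ to $A$ one at a time.
By Lemma~\ref{lem:pot} and \eqref{eq:gate}, the first operation raises $\Psi$ by at most
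$\iota|E_t|$. The others do not raise it, and each gap correction lowers it by more than
$\tau^2/s^2$. Since $\Psi$ starts at zero and stays nonnegative, the inner loop terminates.
The number of gap corrections up to round $t$ is at most $s^2\iota n_t/\tau^2=pn_t/8$.

Thus $\Delta_{A_t,P_t}\le\tau^2$ on $G$ for all $t\ge0$. By \eqref{eq:d1},
\begin{equation}\label{eq:step}
q_t\le4\tau^2\quad\text{and}\quad w_t\le2w_{t-1}\qquad\text{on }G .
\end{equation}
Round $t$ calls \textsc{Cover}$(w_{t-1})$, so Lemma~\ref{lem:cover} gives
\begin{equation}\label{eq:covered}
\|w_{t-1}\|_{A_t}\le s^2,\qquad\text{and hence}\qquad\|w_t\|_{A_t}\le2s^2 .
\end{equation}
The second inequality also holds for $t=0$, because $\|w_0\|_\emptyset\le\sum_xw_0(x)\le1$.

Let $\psi_t=\Psi(A_{t-1},P_{t-1})-\Psi(A_t,P_{t-1})$. Appending $B_t$ before $E_t$ in
Lemma~\ref{lem:pot} and telescoping gives $\sum_{j\le t}\psi_j\le\iota n_t$. By
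\eqref{eq:d3} and \eqref{eq:covered},
\[
\sum_xw_t(x)=\frac p{32}+\frac1{4\tau^2}\sum_{j\le t}\sum_xw_{j-1}(x)q_j(x)
\le\frac p{32}+\frac{2s^2\cdot3\iota n_t}{4\tau^2}=\frac p{32}+\frac{3pn_t}{16}.
\]
So \textsc{Cover} has produced at most $p/8+3pn_t/4$ outputs, and there are at most
$p/8+7pn_t/8$ corrections in all. This is at most $pn_t$ when $n_t\ge1$. When $n_t=0$, the
count is an integer below one, hence zero.

By the cost test, the first $t$ rounds cost at most
\[
\lambda_m(t-n_t)+(1-p)\lambda_mn_t+p\lambda_mn_t=t\lambda_m .
\]
Hence $T'\ge T$, which proves (i).

\paragraph{Step 2: total drift.}
We claim that, on every run and for every $x\in G$,
\begin{equation}\label{eq:total}
\tau^2+\sum_{t\le H}q_t(x)\le V:=4\tau^2\log_2(64K/\iota).
\end{equation}
Since $\iota\le1$, we have $w_0(x)<s^2/\tau^2=p/(8\iota)$. Let $t_0$ be the first round with
$w_{t_0}(x)\ge s^2/\tau^2$, or $H$ if there is none. By \eqref{eq:step},
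$w_{t_0}(x)/w_0(x)\le8K/\iota$. As $1+\alpha\ge2^\alpha$ on $[0,1]$,
\[
\sum_{t\le t_0}q_t(x)\le4\tau^2\log_2(8K/\iota).
\]
If $t_0<H$, round $t_0+1$ contributes at most $4\tau^2$. After that round,
\eqref{eq:covered} gives $v_{A_{t_0+1}}(x)\le s^2/w_{t_0}(x)\le\tau^2$. Both differences in
\eqref{eq:d2} telescope, so all later rounds together contribute at most $4\tau^2$. Adding
these bounds proves \eqref{eq:total}.

\paragraph{Step 3: the law of one round.}
Let $\F_t$ be generated by the seeds of $\pi$ and of the MFBO method, together with all
observations and imputations up to round $t$. The lists $B_t$ and $E_t$ are
$\F_{t-1}$-measurable. Imputations depend on $f$ only through values already observed. The
law of $f$ given $\F_t$ is therefore the usual posterior, with mean
$\mu_t=\mu_{A_t}(\cdot\,;y_{A_t})$ and covariance $\kappa_{A_t}$.

Let $\Pi_t$ be the GP law with mean $\tilde\mu_t=\mu_{A_t+P_t}(\cdot\,;\tilde y)$ and
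covariance $\kappa_{A_t+P_t}$. Fix a round and write $A,P,B,E$ for
$A_{t-1},P_{t-1},B_t,E_t$. Given $\F_{t-1}$, the vector $(y_B,\hat y_P,\hat y_E)$ has the law
of $(Y_B,Y_P,Y_E)$ given $Y_A=y_A$ in the model with fixed lists. Under this identification,
the bracket in \eqref{eq:twin} is the innovation
\[
\mathcal I=Y_{B+E}-M_{A+P}(B+E).
\]
It is centered, independent of $Y_A$, and has covariance
$\kappa_{A+P}(B+E,B+E)+\sigma^2I$. This has two consequences.
\begin{enumerate}
\item[(a)] Given $\F_{t-1}$, the vector $\tilde y_{B+E}$ has the predictive law of noisy
evaluations at $B+E$ under $\Pi_{t-1}$.
\item[(b)] The update $\tilde\mu_t-\tilde\mu_{t-1}$ is the same linear function of $\mathcal I$
as $M_{A+P+B+E}-M_{A+P}$. So the increment of $\mu_t-\tilde\mu_t$ is $\zeta$. As $\zeta$ is
independent of $Y_A$, the increment at $x$ has law $\mathcal N(0,q_t(x))$ given $\F_{t-1}$.
\end{enumerate}

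\paragraph{Step 4: the twin.}
Let $y^\circ$ be $f(P_H)$ plus fresh $\mathcal N(0,\sigma^2I)$ noise. It is used only in the
analysis. Define
\[
\mu^\circ=\mu_{A_H+P_H}\big(\cdot\,;(y_{A_H},y^\circ)\big),\qquad
g=\tilde\mu_H+f-\mu^\circ .
\]
Given $\F_H$, the residual $f-\mu^\circ$ is a centered GP with covariance $\kappa_{A_H+P_H}$.
So $g$ has conditional law $\Pi_H$.

Suppose that $g$ has law $\Pi_t$ given $\F_t$. The law $\Pi_t$ is determined by $\F_{t-1}$
and the new twin values, and it is the Bayesian update of $\Pi_{t-1}$ by these values.
Together with (a), this identifies the joint law of $g$ and $\tilde y_{B_t+E_t}$ given
$\F_{t-1}$. It is that of a draw from $\Pi_{t-1}$ and its noisy evaluations at $B_t+E_t$.
In particular $g$ has law $\Pi_{t-1}$ given $\F_{t-1}$, and
\[
\tilde y_{B_t+E_t}-g(B_t+E_t)\sim\mathcal N(0,\sigma^2I)\qquad\text{given }(\F_{t-1},g).
\]
By backward induction this holds for every $t$. At $t=0$ it shows that $g$ has the prior law
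and is independent of the seeds. Let $\xi_t$ be the entry of the displayed vector that belongs
to the proposal $x_t$. The variables $\xi_1,\dots,\xi_{t-1}$ are determined by $(\F_{t-1},g)$,
so (ii) follows.

\paragraph{Step 5: closeness.}
For $x\in G$,
\[
f(x)-g(x)=\big(\mu_H(x)-\tilde\mu_H(x)\big)+\big(\mu^\circ(x)-\mu_H(x)\big).
\]
By (b), the first term is a sum of conditionally centered Gaussian increments with
predictable variances $q_t(x)$. Given $\F_H$, the second is centered Gaussian with variance
$\Delta_{A_H,P_H}(x)\le\tau^2$. The exponential martingale and \eqref{eq:total} give
$\E e^{\gamma(f(x)-g(x))}\le e^{\gamma^2V/2}$ for all real $\gamma$. By \eqref{eq:const} and
\eqref{eq:beta}, $\beta^2=2V\log(2K/\delta)$. Hence $\PP(|f(x)-g(x)|>\beta)\le\delta/K$, and a
union bound proves (iii). \qed

\subsection{Theorem~\ref{thm:main}}\label{app:main}

The loop spends at most $\Lambda$ and the last query at most $\lambda_m$. Since $B_{t+1}$ is
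$\F_t$-measurable, $T'$ is a bounded stopping time. Condition on $\F_{T'}$.

The last line of Algorithm~\ref{alg} has at most $K$ candidates. Each has posterior variance
at most $c_1^2$, because it once satisfied \eqref{eq:gate}. With probability at least
$1-\delta$, all of them have
\[
|f-\mu_{T'}|\le c_1\sqrt{2\log(2K/\delta)}\le\beta/2 .
\]
The last query is then within $\beta$ of the best candidate. Under \eqref{eq:osc}, it is within
$\beta+c_1$ of the best point of $P_{T'}$. Every other $x_t$ with $t\le T'$ was actually
queried, so
\[
f(x^{\rm tMF})\ge\max_{t\le T'}f(x_t)-\beta-c_1 .
\]
Combining this with Corollary~\ref{cor}, with probability at least $1-4\delta$,
\[
f^*-f(x^{\rm tMF})\le g^*-\max_{t\le T'}g(x_t)+3\beta+5c_1 .
\]
Now $\beta\ge8c_1\sqrt{6\log2}\ge5c_1$ and $T'\ge T$, which gives \eqref{eq:main}. By
Proposition~\ref{prop:twin}(ii), $R_g(\Lambda,x^{\rm SF})$ has the law of the SFBO regret. This
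gives the last assertion. \qed

\subsection{Theorem~\ref{thm:same}}\label{app:same}

Each round costs at most $\lambda_m$, so at least $T$ rounds are completed. Let $Q$ be the joint
law of $f$ and the first $T$ rounds. Let $Q'$ be the law obtained when, in accepted rounds, $\pi$
receives $f(x_t)+\mathcal N(0,\sigma^2)$ instead, with all other rules unchanged. Under $Q'$, the
tuple $(f,x_1,\dots,x_T)$ has its SFBO law.

Under $Q$, the posterior computed from the actual queries is exact. Write $\mu_t$ for its mean
after the query of round $t$. The chain rule for relative entropy and \eqref{eq:gate} give
\[
\KL(Q\|Q')=\sum_{t\le T}\E_Q\Big[\mathbf 1\{t\text{ accepted}\}
\frac{(f(x_t)-\mu_t(x_t))^2}{2\sigma^2}\Big]\le\frac{Tc_1^2}{2\sigma^2}.
\]
By Pinsker's inequality, the total variation distance is at most $c_1\sqrt T/(2\sigma)$. The two
laws have the same marginal for $f$. A maximal coupling conditionally on $f$ therefore makes the
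two sequences $x_1,\dots,x_T$ equal, except with that probability.

Now condition on the history of the modified rMFBO before its last query $\hat x$, and let $\mu$
be the posterior mean. Each skipped $x_t$ with $t\le T$ is eligible for the last query, so
$\mu(\hat x)\ge\mu(x_t)$. Put $h=c_1\sqrt{2\log((T+1)/\delta)}$. By at most $T+1$ one-sided
Gaussian tail bounds, with probability at least $1-\delta$ all these points satisfy
\[
f(\hat x)\ge\mu(\hat x)-h\ge\mu(x_t)-h\ge f(x_t)-2h .
\]
The remaining $x_t$ were queried. A union bound completes the proof. \qed

\subsection{Theorem~\ref{thm:lower}}\label{app:lower}

We use Gaussian concentration: an $L$-Lipschitz function of a standard Gaussian vector exceeds
its mean by $h$, or falls below it by $h$, with probability at most $e^{-h^2/(2L^2)}$ each.

\paragraph{The problem.}
Choose $D$ so that the maximum of $D$ independent standard normals has mean at least $8\sqrt2$.
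Take the $D$-ary tree of depth $k$, and attach independent standard normals $\theta_u$ to its
non-root nodes. For a leaf $z$, let $S_z$ be the sum of the $\theta_u$ on the path to $z$. Create
a \emph{probe} of value $c_1\theta_u$ for each non-root node $u$, and a \emph{target} of value
$\nu S_z$ for each leaf $z$. All these values have variance at most one. The auxiliary sources are
independent of $\theta$.

There are at most $3D^k\le2^d$ probes and targets. Place them at distinct vertices $\omega$ of
$[0,1]^d$, and call their values $F_\omega$. Fix a smooth even function
$\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and support in $[-1/3,1/3]$, and set
\[
f(x)=\sum_\omega F_\omega\prod_{j\le d}\chi(x_j-\omega_j).
\]
The summands have disjoint supports, so $|\partial_jf|\le\|\chi'\|_\infty\max_\omega|F_\omega|$.
Moreover
\[
\PP\big(\max_\omega|F_\omega|>h\big)\le\min\{1,2^{d+1}e^{-h^2/2}\}\le2e^{-h^2/(2(d+1))}.
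\]
Assumption~\ref{as:lip} thus holds with $a=2$ and $b=O(\sqrt d)$.

Each $f(x)$ equals $\alpha F_\omega$ for a known vertex $\omega$ and a known $\alpha\in[0,1]$. A
query at $x$ can be simulated by querying $\omega$, multiplying by $\alpha$ and adding noise. Also
$f(x)\le\max\{0,F_\omega\}$. For the positive upper bounds below, we may therefore assume that the
algorithm queries and chooses only probes and targets.

\paragraph{The policy.}
Starting at the root, $\pi$ queries the probe of each child $\lceil\sigma^2/c_1^2\rceil$ times and
moves to the child with the largest average. After $k$ levels it queries the target of the leaf
$z^{\rm SF}$ that it has reached. This is query $T$. Afterwards it repeats a fixed probe. Probes
have prior variance $c_1^2$, which proves (i).

The correlation $\varrho$ between $\theta_u$ and the average at its probe is at least $1/\sqrt2$.
So $S_{z^{\rm SF}}$ is a sum of $k$ independent copies of
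$\varrho\max_{i\le D}Z_i+\sqrt{1-\varrho^2}Z_0$, with independent standard normals $Z_i$. The sum
has mean at least $8k$ and is $\sqrt k$-Lipschitz in these normals. Hence
\begin{equation}\label{eq:sfgood}
\PP(S_{z^{\rm SF}}<7k)\le e^{-k/2}.
\end{equation}

\paragraph{Algorithms with $N$ queries.}
We show that any leaf $\hat z$ computed from at most $N$ primary queries satisfies
\begin{equation}\label{eq:algbad}
\PP(S_{\hat z}>4k)\le e^{-k/2}.
\end{equation}
For a node $u$, let $\PP_u$ be the law in which the variables on the path to $u$ have mean one and
the others have mean zero. For a leaf $z$, the density of $\PP_z$ with respect to $\PP$ is
$e^{S_z-k/2}$. Therefore
\begin{equation}\label{eq:tilt}
\E e^{S_{\hat z}-k/2}=\sum_z\PP_z(\hat z=z).
\end{equation}

Interrupt the algorithm after each query, independently, with probability
$\eta=\nu^2/\sigma^2\le1/2$. If it is interrupted, let $Z$ be the node of its last query. Otherwise
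let $Z=\hat z$. Let $\mathcal A_u$ be the event that $Z$ lies in the subtree rooted at $u$. Let
$N_u$ count the queries made in that subtree, up to and including the interrupted one. Under each of
our laws, the probability of an interruption in the subtree is $\eta$ times the mean of $N_u$, and
such an interruption implies $\mathcal A_u$.

Let $u'$ be a child of $u$. Consider the laws, under $\PP_u$ and $\PP_{u'}$, of the interrupted run
together with its internal randomness and the centered vector $\theta-\E\theta$. The centered vector
has the same law in both cases. Given it, the means of an observation differ by at most $\nu$ in the
subtree of $u'$, because $c_1\le\nu$, and they agree elsewhere. If $\mathsf L$ is the density of the
second law with respect to the first, the chain rule gives
\[
\E_u[\mathsf L-1-\log\mathsf L]=\E_u[-\log\mathsf L]
\le\frac{\nu^2}{2\sigma^2}\,\E_uN_{u'}\le\frac12\,\PP_u(\mathcal A_{u'}).
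\]
For $\alpha>0$ we have $\alpha\le2\log2+2(\alpha-1-\log\alpha)$, and the term in parentheses is
nonnegative. Consequently
\[
\PP_{u'}(\mathcal A_{u'})=\E_u[\mathsf L\mathbf 1_{\mathcal A_{u'}}]
\le(2\log2+1)\,\PP_u(\mathcal A_{u'})\le e\,\PP_u(\mathcal A_{u'}).
\]
As $u'$ ranges over the children of $u$, the events $\mathcal A_{u'}$ are disjoint subsets of
$\mathcal A_u$. Summing level by level gives $\sum_z\PP_z(\mathcal A_z)\le e^k$.

On the other hand, $\eta N\le k$ and $\eta\le1/2$ give
\[
\PP_z(\mathcal A_z)\ge(1-\eta)^N\PP_z(\hat z=z)\ge e^{-2k}\,\PP_z(\hat z=z).
\]
By \eqref{eq:tilt}, $\E e^{S_{\hat z}}\le e^{7k/2}$. Markov's inequality proves \eqref{eq:algbad}.

\paragraph{Comparing the regrets.}
For $k\ge k_0$ we have $\PP(\max_u\theta_u>k)\le2D^ke^{-k^2/2}\le e^{-k/2}$. Outside this event,
every probe has value at most $\nu k$. By \eqref{eq:algbad}, a choice computed from the data has value
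at most $4\nu k$, except with probability $2e^{-k/2}$. For the simple choice, apply \eqref{eq:algbad}
to each query, so that the exceptional probability is at most $(N+1)e^{-k/2}$.

The maximum $f^*$ is $\nu\sqrt k$-Lipschitz in $\theta$. Except with probability $2e^{-k/2}$, the
maximum is at least $\E f^*-\nu k$ in the algorithm's run and at most $\E f^*+\nu k$ in the SFBO run.
Together with \eqref{eq:sfgood}, the algorithm's regret is at least $\E f^*-5\nu k$, while the regret of
SFBO is at most $\E f^*-6\nu k$. The latter holds both for its $T$th query and for its simple choice.
Each exceptional event concerns only one of the runs, so the union bound is valid under every
coupling. \qed

\subsection{Propositions~\ref{prop:exp} and~\ref{prop:same}}\label{app:pitfalls}

In both examples the auxiliary sources are independent of the primary IS.

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
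Let $\X=[-3,3]$ and $f(x)=\theta h(x)$, with $\theta$ standard normal. Here $h$ is smooth,
$|h|\le1$, $h=c_1$ on $[-1,1]$, and $h(x)=\operatorname{sign}x$ for $|x|\ge2$. Thus $f^*=|\theta|$.
The policy is
\[
x_1=0,\qquad x_2=\tanh y_1,\qquad x_{t+1}=\tanh(3x_t)\ \ (2\le t\le T-2),\qquad
x_T=3\tanh(3x_{T-1}),
\]
and it repeats its last query afterwards. Each query maximizes minus the squared distance to a smooth
function of the data, whose derivative has norm at most $9$. All MFBO proposals are auxiliary and pass
the relevance test.

Suppose $|\theta|\ge1$, which has probability above $0.3$. By concavity,
$\tanh(3\alpha)\ge\min\{2\alpha,2/3\}$ for $\alpha\ge0$. In the SFBO run, induction gives
$|x_t|\ge\frac23\min\{1,2^{t-2}c_1\}$ for $2\le t<T$, and then $|x_T|\ge2$. These points have the sign
of $\theta$, so SFBO has zero regret.

In rMFBO, every round is accepted, every pseudo-observation is zero, and $x_t=0$ throughout. The only
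primary query is the last one, and it lies in $\{|h|\le c_1\}$. The regret is at least
$(1-c_1)|\theta|\ge1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:same}]
Take one probe of value $c_1\theta$ and $16$ groups of $n\ge1024$ arms. The variable $\theta$ and all
arm values are independent standard normals. Put $j(\theta)=\lfloor512\,\theta\rfloor\bmod16$.

The policy queries the probe $Cn$ times and divides the average by $c_1$. This gives an estimate
$\hat\theta$ with independent Gaussian error of variance at most $1/C$. It then queries every arm of
group $j(\hat\theta)$. Choose $C$ so that $\PP(j(\hat\theta)\ne j(\theta))\le10^{-3}$.

Give the competing algorithm $2n$ probe observations for free, as well as the exact values of $2n$
distinct arms, chosen adaptively and including all those it queries. For a standard normal $Z$, define
$u$ by $\PP(Z>u)=1/n$, so that $0\le u\le\sqrt{2\log n}$. Each newly revealed arm is a fresh standard
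normal. All revealed arms are therefore at most $u$ with probability $(1-1/n)^{2n}\ge1/16$.

Condition on everything the algorithm has seen. Then $\theta$ is Gaussian with variance at least $1/5$,
so its density has total variation at most $2$. The sets $\{j(\theta)=j\}$ are translates of one another
by less than $1/32$. Their probabilities differ by at most $1/16$, so each is at most $1/8$. At most four
groups have more than $n/2$ revealed arms. With conditional probability at least $1/2$, group $j(\theta)$
thus has at least $n/2$ unrevealed arms. These are standard normals independent of $\theta$ and of the
conditioning.

Let $h=1/(u+2)$. The normal hazard rate at $t\ge0$ is at most $t+1$, so $\PP(Z>u+h)\ge1/(en)$. One of
those unrevealed arms exceeds $u+h$ with probability at least $1-e^{-1/(2e)}\ge1/6$. Finally,
$\PP(c_1\theta>u)\le1/n\le10^{-3}$. Under any coupling with the same $f$, SFBO finds a value above $u+h$
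while the algorithm finds none above $u$, with probability at least
\[
\frac1{16}\cdot\frac12\cdot\frac16-2\cdot10^{-3}>\frac1{400}.\qedhere
\]
\end{proof}

\end{document}
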